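# Closed-Form Variational Inference on Non-Conjugate Factor Graphs: A Short Proof in Logarithmic Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lukashchuk et al. (2026a) showed that models built from five factors (softdot, exponential link, gamma, normal and equality) admit closed-form variational message passing. We give a short, self-contained proof. Once every positive variable is described by its logarithm, all messages have the form $\exp(au-\tfrac12bu^2-ce^u)$. Equality nodes add the coefficients, and the exponential link at most shifts one of them. Gaussian and Gamma marginals both become location families, so the same two partial derivatives determine both. The result is a scalar fixed-point equation, which we show has exactly one solution. The proof covers every proper graph, including those in which equality nodes mix message types and the original classification needs a correction.

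## 1 Introduction

Conjugate models are easy to compose because their messages stay in one family. An exponential link between a Gaussian variable and a precision appears to destroy this property, since it turns Gaussian messages into log-normal ones and Gamma messages into log-gamma ones.

Lukashchuk et al. (2026a, Theorems 1 and 2) showed that inference nevertheless remains closed-form. Every message is explicit, and every marginal is either a product of messages or the solution of an explicit fixed-point equation. Their proof derives the messages port by port and enumerates the neighbors of the link. It then carries out two natural-gradient calculations, each with its own Fisher matrix.

We ask: *is there a coordinate in which these cases coincide?* The logarithm of the precision is such a coordinate. We recall the factors (Section 2) and how they are connected (Section 3), and then give the proof (Section 4). Our contributions are:

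1. One three-parameter family replaces the catalog of messages and the enumeration of neighbors.
2. One elementary calculation replaces both natural-gradient derivations. It also leads to existence and uniqueness of the marginal, which the original argument does not establish.
3. We show that the original list of message types can fail when a link meets an equality node, and we recover that list from our theorems under either of two explicit conditions.

## 2 The Alphabet

The five factors are

$$
\begin{aligned}
f_*(z\mid \mathbf w,\boldsymbol\phi,\tau)&=\mathcal N(z\mid \mathbf w^\top\boldsymbol\phi,\tau^{-1}), &
f_{\exp}(\gamma\mid z)&=\delta(\gamma-e^z),\\
f_{\mathcal N}(\mathbf y\mid \mathbf x,\tau)&=\mathcal N(\mathbf y\mid \mathbf x,\tau^{-1}\mathbf I_d), &
f_=(s_1,s_2,s_3)&=\delta(s_1-s_2)\,\delta(s_1-s_3),\\
f_{\mathcal G}(\gamma\mid\alpha,\beta)&=\beta^\alpha\gamma^{\alpha-1}e^{-\beta\gamma}/\Gamma(\alpha).
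\end{aligned}
$$

The shape $\alpha>0$ is a constant. The positive ports $\tau,\gamma,\beta$ have *Gamma type*, and the ports $z,\mathbf w,\boldsymbol\phi,\mathbf x,\mathbf y$ have *Gaussian type*. The three ports of an equality node share one type and dimension.

The two delta factors are *deterministic*. The other three are *stochastic*, and up to constants their logarithms are

$$
\begin{aligned}
\log f_*&=\tfrac12\log\tau-\tfrac12\tau\,(z-\mathbf w^\top\boldsymbol\phi)^2,\\
\log f_{\mathcal N}&=\tfrac d2\log\tau-\tfrac12\tau\,\|\mathbf y-\mathbf x\|^2,\\
\log f_{\mathcal G}&=\alpha\log\beta+(\alpha-1)\log\gamma-\beta\gamma .
\end{aligned}\tag{1}
$$

## 3 The Grammar

A model is a finite Forney-style factor graph, with factors as nodes and variables as edges. It is *proper* if it uses the five factors and each edge joins ports of the same type and dimension. No restriction is placed on depth or loops.

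An unconnected port is closed by a known value or by the unity factor, whose message is $1$. A known value fixes every edge reachable from it through deterministic nodes. We substitute these values into the factors, so that all edges below are latent.

## 4 The Runtime

### 4.1 Declarative inference

We use the inference rules of Lukashchuk et al. (2026a). The marginal $q_j$ on edge $j$ is Gaussian or Gamma, according to the type of the edge. Stochastic factors are fully mean-field factorized and send variational messages. Deterministic factors send belief-propagation messages. The two rules are, respectively,

$$
\mu_{f\to j}(s_j)\propto\exp\mathbb E_{\prod_{i\ne j}q_i}[\log f],
\qquad
\mu_{f\to j}(s_j)\propto\int f\prod_{i\ne j}\mu_{i\to f}(s_i)\,\mathrm ds_i ,
\tag{2}
$$

where $i$ runs over the other edges of $f$.

Given the two messages $\mu,\tilde\mu$ on edge $j$, the *stationary marginal* is a stationary point, within the family of that edge, of the local Bethe free energy

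$$
F_j[q]=\int q(s)\log\frac{q(s)}{\mu(s)\tilde\mu(s)}\,\mathrm ds .\tag{3}
$$

Appendix A recalls how (3) arises. As in the original paper, the family is imposed on each edge separately. *Closed form* means an explicit expression in elementary, gamma and polygamma functions. The theorems, there and here, concern these local updates and do not assert convergence of the whole schedule.

### 4.2 Computing messages

On an edge with variable $s$, put $u=s$ if the type is Gaussian and $u=\log s$ if it is Gamma. Define the *triple*

$$
[a,b,c]\;\propto\;\exp\!\big(au-\tfrac12bu^2-ce^u\big),\qquad a\in\mathbb R,\quad b,c\ge0 .
$$

On a vector edge the exponent is $a^\top u-\frac12u^\top bu$, with $b$ positive semidefinite and $c=0$. The four named message types are special cases:

| | $c=0$ | $b=0$ |
|---|---|---|
| Gaussian edge | **Gaussian** | log-gamma |
| Gamma edge | log-normal | **Gamma** |

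We call the two bold types *native*. A type specifies a functional form, and a single message need not be integrable. Messages are initialized to native ones, for example constants.

**Theorem 1 (Closed-form messages).** *In any proper graph and under any schedule, every message is a triple with closed-form coefficients.*

1. *A stochastic factor sends native messages.*
2. *An equality node adds its two incoming triples, and so preserves any type they share.*
3. *An exponential link maps $[a,b,c]$ on $z$ to $[a-1,b,c]$ on $\gamma$, and $[a,b,c]$ on $\gamma$ to $[a,b,c]$ on $z$. In particular, it maps Gaussian to log-normal and Gamma to log-gamma.*

*Proof.* Each line of (1) is a concave quadratic in any one Gaussian argument. In any one Gamma argument $s$, it is $a\log s-cs+\text{const}$ with $c\ge0$. Averaging over the other arguments preserves these forms and signs. The coefficients $a,b,c$ are polynomials of degree at most two in each of those arguments. By independence, their averages are obtained by substituting first and second moments. This proves 1.

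By (2), an equality node multiplies its inputs, which proves 2. For the link,

$$
\int\delta(\gamma-e^z)\,\mu(z)\,\mathrm dz=\frac{\mu(\log\gamma)}{\gamma},
\qquad
\int\delta(\gamma-e^z)\,\mu(\gamma)\,\mathrm d\gamma=\mu(e^z).
$$

Both edges have the coordinate $u=z=\log\gamma$, and $1/\gamma=e^{-u}$, which proves 3. Induction along the schedule completes the proof. ∎

The original appendix includes an additional factor $e^z$ in the message toward $z$. That convention raises $a$ by one and leaves the arguments for both theorems intact.

### 4.3 Computing marginals

Let $p(u)=\mu\tilde\mu\,\mathrm ds/\mathrm du$ be the product of the two messages, written as an unnormalized density in $u$. It is a triple $[a,b,c]$: add the two messages, and on a Gamma edge add $1$ to $a$. Changing variables in (3) gives

$$
F_j=-H-\mathbb E[\log p(u)],
$$

where $H$ is the entropy of $u$ under $q$.

On a scalar edge, describe $q$ by $m=\mathbb E[u]\in\mathbb R$ and a parameter $\lambda>0$, which is the precision of a Gaussian or the shape of a Gamma. Changing $m$ only translates $u$. Hence $H$, the variance $V=\operatorname{Var}u$, and the gap $k=\log\mathbb E[e^u]-m$ depend on $\lambda$ alone:

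| | $k$ | $V$ | $H$ |
|---|---|---|---|
| Gaussian | $1/(2\lambda)$ | $1/\lambda$ | $\frac12\log(2\pi e/\lambda)$ |
| Gamma | $\log\lambda-\psi(\lambda)$ | $\psi'(\lambda)$ | $\log\Gamma(\lambda)-\lambda\psi(\lambda)+\lambda$ |

Here $\psi=\Gamma'/\Gamma$. For a Gamma with rate $\beta$, the second row follows from the density $\beta^\lambda e^{\lambda u-\beta e^u}/\Gamma(\lambda)$ of $u$ and its moment-generating function $\beta^{-t}\Gamma(\lambda+t)/\Gamma(\lambda)$. The rate is recovered as $\beta=e^{\psi(\lambda)-m}$.

In both rows,

$$
H'=\lambda k',\qquad k'<0,\qquad V'<0 .
$$

For the Gamma row, the signs follow from $\psi'(\lambda)=\sum_{n\ge0}(\lambda+n)^{-2}>1/\lambda$. Put $\rho=V'/(2k')>0$. Thus $\rho=1$ for a Gaussian and $\rho=\frac12\psi''/(\lambda^{-1}-\psi')$ for a Gamma.

**Theorem 2 (Closed-form marginals).** *Consider any edge of a proper graph on which $p=[a,b,c]$ is integrable.*

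1. *If both messages are native, as they always are on a vector edge, their normalized product lies in the family of the edge and is the unique minimizer of $F_j$.*
2. *On any scalar edge there is exactly one stationary marginal, and it minimizes $F_j$ over the family. For $b>0$ it is given by*
$$
\lambda=\Phi(\lambda):=b\rho(\lambda)+c\exp\!\Big(k(\lambda)+\rho(\lambda)+\frac{a-\lambda}{b}\Big),
\qquad m=\rho(\lambda)+\frac{a-\lambda}{b}.\tag{4}
$$
*For $b=0$ it is given by $\lambda=a$ and $m=\log(a/c)-k(a)$.*

*Proof.* A product of native messages is native. Up to a constant, $F_j$ is the Kullback–Leibler divergence from $q$ to the normalized product. This proves 1.

For 2, up to a constant,

$$
F_j=-am+\tfrac12b\,(m^2+V)+ce^{m+k}-H .\tag{5}
$$

Writing $r=ce^{m+k}$, we obtain

$$
\partial_mF_j=bm+r-a,\qquad \partial_\lambda F_j=k'\,(b\rho+r-\lambda).\tag{6}
$$

Stationarity therefore means $a=bm+r$ and $\lambda=b\rho+r$. If $b>0$, subtracting these equations gives $m$, and substituting it into $r$ gives (4). If $b=0$, integrability means $a,c>0$, and the equations read $\lambda=r=a$. This establishes the closed form.

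For existence and uniqueness, we first check that $\rho$ is nonincreasing. Only the Gamma case needs an argument. The series for $\psi'$ gives $\psi'(\lambda)=\int_0^\infty te^{-\lambda t}(1-e^{-t})^{-1}\mathrm dt$. Hence $2\rho(\lambda)$ is the mean of

$$
g(t)=\frac{t^2}{t-1+e^{-t}}=\Big(\int_0^1(1-v)e^{-vt}\,\mathrm dv\Big)^{-1}
$$

under the probability density on $t>0$ proportional to $\big(\frac{t}{1-e^{-t}}-1\big)e^{-\lambda t}$. Since $g$ is increasing, $2\rho'=-\operatorname{Cov}(g(t),t)\le0$.

It follows that $\Phi$ is continuous, positive and nonincreasing on $(0,\infty)$, so it has exactly one fixed point. Finally, the derivative of $\frac12bV-H$ with respect to $k$ is $b\rho-\lambda$, which increases with $k$. Thus (5) is convex in $(m,k)$, and its stationary point is a minimum. ∎

Integrability is implicit in the original statement and cannot be dropped. Without it, the normalized product does not exist. On a scalar edge, (6) then has no zero either, since $b=0$ and a zero would force $a=r=\lambda>0$, hence $a,c>0$.

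### 4.4 Recovering the original types

Theorems 1 and 2 give closed-form inference on every proper graph. The original statements also list the types that occur:

> **(T)** Links send log-normal messages toward $\gamma$ and log-gamma messages toward $z$. Every edge that touches no link carries two native messages, and its marginal is their normalized product.

With the exact rules (2), this list can fail. Join a standard normal prior and two links at an equality node, and end each link in $f_{\mathcal G}(\gamma\mid2,1)$. The prior sends $[0,1,0]$, and each link sends $[1,0,1]$ to the equality node. Each link therefore receives $[1,1,1]$ and emits

$$
[0,1,1]\propto\exp\!\big(-\tfrac12(\log\gamma)^2-\gamma\big),
$$

which is not log-normal. The edge of the prior touches no link, yet its product $[2,1,2]$ is not Gaussian. Mixed triples are thus unavoidable, and our theorems cover them. The original proof takes every message entering a link to be native. There are two natural ways to ensure this.

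**Corollary 1.** *Statement* (T) *holds in each of the following settings:*

- *(a) messages are exact, and no link is adjacent to another deterministic node;*
- *(b) the proper graph is arbitrary, and the output of a link is replaced by a native message before a deterministic node reads it.*

*Proof.* In both settings, induction with Theorem 1 shows that deterministic nodes read only native messages and that only links emit other types. Apply Theorem 1(3) and Theorem 2(1). ∎

Setting (a) includes the depth-0, depth-1 and depth-2 graphs as drawn in the original paper. In setting (b), the replacement can itself be made in closed form. Evaluating $m,k,\rho,r$ at the current marginal, take

$$
[a,0,c]\mapsto[a-r+rm,\;r,\;0]\ \text{ on } z,
\qquad
[a,b,0]\mapsto[a-bm+b\rho,\;0,\;b\rho e^{-m-k}]\ \text{ on }\gamma .
$$

Each replacement leaves the gradient (6) unchanged at that marginal, which is the prescription of Knowles and Minka (2011).

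## 5 Application

A precision-gated expert is a chain of a softdot, a link and a normal factor. Let $h=\mathbb E[\mathbf w]^\top\mathbb E[\boldsymbol\phi]$, let $\bar\tau$ be the mean precision of the softdot, and let $R=\mathbb E\|\mathbf y-\mathbf x\|^2$. By (1), the softdot sends $[\bar\tau h,\bar\tau,0]$ and the normal factor sends $[d/2,0,R/2]$. Both edges of the link then have the same target,

$$
p=[\bar\tau h+d/2,\;\bar\tau,\;R/2].
$$

Equation (4) gives $q(z)$ with the Gaussian $k,\rho$ and $q(\gamma)$ with the Gamma $k,\rho$. Since $\Phi$ is nonincreasing, the solution lies between any $\lambda_0>0$ and $\Phi(\lambda_0)$. Bisection therefore finds it, and no optimization on a manifold is required.

## 6 Related Work

The alphabet and the closure theorem are due to Lukashchuk et al. (2026a), who build on the Q-conjugacy of Lukashchuk et al. (2024). Their universal approximation result is a separate statement, which we do not treat. The argument for Theorem 1(1) is the usual conjugacy argument of Winn and Bishop (2005).

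The closest precursor of our proof is the building-block framework of Raiko et al. (2007), in which Gaussian variables serve as log-precisions. Their local cost has linear, quadratic and exponential terms and is the Gaussian case of (5). They state that its minimizer is unique for $b>0$, and compute it by alternating Newton and fixed-point steps. What we add is that the same three terms describe all messages on Gamma edges. The identity $H'=\lambda k'$ then reduces both marginal families to the single monotone equation (4).

Viewing a Gamma variable through its logarithm is a familiar device; see Hobbhahn and Hennig (2021). Bui (2024) treats the Gaussian case of (5) with $b=0$. The monotonicity of $\rho$ is an instance of a known rule for ratios of Laplace transforms; see Yang and Tian (2018).

Knowles and Minka (2011) and Lukashchuk et al. (2026b) project non-conjugate messages onto general exponential families. The latter derive their rule from the Bethe Lagrangian and the Fisher metric. Those results apply to more general factors, but obtaining a closed form from them still requires the relevant expectations to be evaluated. Our proofs use neither result.

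## 7 Conclusion

In logarithmic coordinates, the exponential link connects two copies of one variable, and the five factors preserve one family of messages. Closed-form messages follow by inspecting (1), and closed-form marginals follow by differentiating (5). Each non-conjugate marginal requires at most the unique root of one monotone scalar equation, at any depth of the graph.

## Appendix A: The Local Bethe Free Energy

This appendix is background for the objective (3), which both proofs share. With $\mathbb H$ denoting entropy, the Bethe free energy is

$$
\sum_f\int q_f\log\frac{q_f}{f}+\sum_j\mathbb H[q_j].
$$

A mean-field node contributes $-\sum_i\mathbb H[q_i]-\mathbb E[\log f]$. The belief at a deterministic node is its input marginal times the delta factor, so the node contributes minus the entropy of its input (Şenöz et al., 2021, Section 5.2). The input is $z$ for a link and any port for an equality node.

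Split each stochastic node into one leaf per port. In a well-defined model the resulting pieces are trees, because a cycle would impose a redundant delta constraint. On the piece containing $j$, consistency determines every marginal from $q_j$. We vary these marginals together and hold the others fixed.

Since $\mathbb E[\log f]$ is linear in each port marginal, its first variation is that of $\sum_i\mathbb E_{q_i}[\log\mu_{f\to i}]$ with the messages frozen. For stationarity, a leaf on edge $i$ therefore contributes

$$
-\mathbb H[q_i]-\mathbb E_{q_i}[\log\mu],\tag{7}
$$

where $\mu$ is its outgoing message.

By induction, (7) also gives the total contribution of any subtree that sends $\mu$ along $i$. At a deterministic node, the entropies of the incoming edges cancel the entropy terms of the incoming subtrees. At an equality node, the log-messages then add. At a link, the claim toward $z$ follows by substituting $\gamma=e^z$, and the claim toward $\gamma$ follows from $\mathbb H[q_z]=\mathbb H[q_\gamma]-\mathbb E[\log\gamma]$.

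Adding the two sides of $j$ and its own entropy gives $-\mathbb H[q_j]-\mathbb E_{q_j}[\log\mu\tilde\mu]$. This is (3), which is then restricted to the family of edge $j$.
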